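# Efficient Learning of Sparse, Quantized and Low-Rank Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-David and Simon showed that, for every fixed $\mu>0$, one can find in polynomial time a half-space that classifies correctly as many sample points as any half-space classifies with margin $\mu$. We ask whether this remains true when the weights are confined to a non-convex class, such as the vectors with at most $k$ non-zero entries or the matrices of rank at most $r$. We prove that it does for every class of vectors that is invariant under permutations, and for every class of matrices that is invariant under rotations, provided that a single point can be efficiently rounded to the class. Our randomized algorithms return an exact member of the class, with margin arbitrarily close to $\mu$, and the degree of their running time does not depend on $k$ or $r$. For vectors the degree is $O(1/\mu^2)$, which is optimal under the randomized Exponential Time Hypothesis. Without symmetry the statement is false, unless NP = RP.

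## 1 Introduction

We study the training of a perceptron whose weights must have a prescribed form, on a sample that need not be separable. This task is non-convex for two reasons. The first is that the objective counts correctly classified points. Ben-David and Simon [3] removed this obstacle by asking only for *$\mu$-margin success*: the output is compared with the best half-space, but that half-space gets no credit for points within its $\mu$-margin. The second reason is that the admissible weights form a non-convex set. This alone makes training NP-hard on separable samples, both for 0/1 weights [13] and for sparse weights [2].

The usual response to the second obstacle is to relax the constraint, for instance by allowing the learner more features than the competitor [14]. Exhaustive search respects the constraint, but puts the sparsity in the exponent. The known margin-successful algorithms [3, 7, 8] build their output by adding up vectors derived from the sample, and so do not preserve sparsity, rank or quantization.

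We ask whether the margin that removes the first obstacle also removes the second. The definition in [3] applies to any hypothesis class, but we have not found this question in the literature. The difficulty is that, in high dimension, margin methods do not locate the optimal weight vector. They find a vector that behaves like it on the sample. That vector can be far from the class, and its nearest point in the class can behave quite differently.

We obtain the following answer.

> For a class of vectors closed under permutations of the coordinates, or a class of matrices closed under rotations, margin success on arbitrary samples reduces in polynomial time to rounding one point to the class. For vectors the exponent is $O(1/\mu^2)$, and this cannot be improved under the randomized Exponential Time Hypothesis. For general classes there is no such reduction unless NP = RP.

In particular, one can compete with the best $k$-feature perceptron using $k$ features, and with the best rank-$r$ classifier using rank $r$, in polynomial time when $k$ and $r$ are part of the input. For matrices our exponent is $O(\mu^{-8}\log(2/\mu))$, and we do not claim that it is optimal.

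The closest earlier results are the approximation schemes for Closest String [11] and Minimax Approval Voting [6]. They concern 0/1 solutions and 0/1 data, and we borrow their plan of guessing a small part of the solution and rounding a relaxation for the rest. We also guess the mistakes of a perceptron, as in [8], using tests that depend on the current hypothesis, as in [10].

Two further ideas carry the proofs. First, we train the perceptron on copies of the sample that have been moved by a random approximate symmetry of the current hypothesis. When training ends, the optimal weights can be moved by such a symmetry without harm, and little remains to be guessed. Second, for matrices and a sample of size $m$, guessing and rounding meet at rank $h\approx\sqrt{\log m}$. Up to this rank we can afford to guess $O(h^2)$ parameters. From this rank on, random rotations fail on a given sample point with probability $e^{-\Omega(h^2)}$, which permits a union bound over the sample.

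## 2 Definition and Notation

We work in $\Re^n$ or in $\Re^{n\times n}$, with the Euclidean inner product and norm $\|\cdot\|$. For matrices this is the Frobenius norm, and $\|\cdot\|_{\rm op}$ is the operator norm. A *weight class* $W$ is a non-empty compact subset of the unit sphere. We consider two problems.

**Best Separating Hyper-plane from $W$.** The input is a sample $S=((x_1,\eta_1),\dots,(x_m,\eta_m))$ with $x_i\ne0$ and $\eta_i\in\{+1,-1\}$. The *margin* of $w\in W$ on $(x,\eta)$ is $\eta\langle w,x\rangle/\|x\|$. We write $\mathrm{profit}(w|S)$ for the fraction of examples with positive margin, and $\mathrm{profit}(w|S,\mu)$ for the fraction with margin at least $\mu$. The goal is to find $w\in W$ of large profit. By scaling, we assume $\|x_i\|=1$.

**Rounding to $W$ with accuracy $\delta$.** The input is a unit vector $y$. The output is a member of $W$, which must be within $2\delta$ of $y$ whenever $W$ has a member within $\delta$ of $y$.

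The *orbit* of a vector is the set of its rearrangements. The *orbit* of a matrix $a$ is the set of all $O_1aO_2$ with $O_1,O_2$ orthogonal, that is, the set of matrices with the same singular values. A class is *symmetric* if it is a union of orbits. The following classes, scaled to unit norm, are symmetric:

- the vectors with at most $k$ non-zero entries;
- the non-zero vectors over $\{0,1\}$, or over $\{-1,0,1\}$;
- the class $\mathrm{Vote}_k$ of 0/1 vectors with exactly $k$ ones;
- the rearrangements of any given vector;
- the matrices of rank at most $r$;
- the matrices with any given singular values.

For each of them, a nearest member is found by sorting or by a singular value decomposition (SVD), so rounding is easy.

### 2.1 Margin success inside a weight class

**Definition 2.1** *Let $0<\nu<\mu\le1$ and $\mathrm{opt}_\mu(S)=\max_{w\in W}\mathrm{profit}(w|S,\mu)$. Consider an algorithm that always returns some $w\in W$.*

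- *It is $\mu$-margin successful for $W$ if $\mathrm{profit}(w|S)\ge\mathrm{opt}_\mu(S)$ for every $S$.*
- *It is $(\mu,\nu)$-successful for $W$ if $\mathrm{profit}(w|S,\nu)\ge\mathrm{opt}_\mu(S)$ for every $S$.*

The first notion is that of [3], and the second is stronger. Neither allows any loss in the number of points. For unit vectors $\|w-y\|^2=2-2\langle w,y\rangle$. Hence rounding with accuracy $\delta\le1/2$ is exactly $(1-\delta^2/2,\,1-2\delta^2)$-success on the one-point sample $(y,+1)$.

All algorithms, including those for rounding, may be randomized and need only succeed with probability $3/4$. In the upper bounds we count operations on real numbers, and treat SVDs and draws from Haar measure as polynomial-time steps. Convex programs are solved only up to an additive error. The lower bounds refer to ordinary randomized Turing machines.

## 3 Efficient margin-successful algorithms for symmetric classes

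For a list $X=(x_1,\dots,x_m)$ of points in the unit ball, put
$$|z|_X=\max_i|\langle x_i,z\rangle|\le\|z\|.$$
Throughout this section $0<\varepsilon\le1/10$, $N=m+n+1/\varepsilon$ and $\ell=\ln N$. Our union bounds use $2me^{-4\ell}\le1/4$.

The learning algorithms rest on the following sampling theorem, which is proved in Sections 3.1–3.3.

**Theorem 3.1** *There is a randomized procedure, with running time polynomial in $N$, that receives $X$, $\varepsilon$ and a point $a$ of the unit ball, and returns a point $w'$ of the orbit of $a$. For every $w$ in this orbit,*
$$\Pr\big[\,|w'-w|_X\le50\varepsilon\,\big]\ge\pi,$$
*where $\pi=N^{-O(\varepsilon^{-2})}$ for vectors and $\pi=N^{-O(\varepsilon^{-8}\log(1/\varepsilon))}$ for matrices.*

To pass from one orbit to a class, we show that there are few essentially different orbits. Let $t_i=\varepsilon n^{-1/2}(1+\varepsilon)^i$ for $i\ge0$. The intervals $[-t_0,t_0]$, $(t_i,t_{i+1}]$ and $[-t_{i+1},-t_i)$ are called *cells*. Only $B=O(\ell/\varepsilon)$ cells meet $[-1,1]$. For a vector $v$ in the unit ball, obtain $\hat v$ by replacing each entry with $0$, $t_i$ or $-t_i$, according to its cell. Then
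$$\|v-\hat v\|^2\le nt_0^2+\varepsilon^2\|v\|^2\le2\varepsilon^2.\tag{1}$$
The next lemma is the standard geometric discretization of monotone sequences.

**Lemma 3.2** *In time $N^{O(\varepsilon^{-2})}$ one can list unit vectors such that every unit vector of $\Re^n$ is within $5\varepsilon$ of a rearrangement of one of them.*

**Proof:** Let $\|w\|=1$, and let $c_i$ count the entries of $\hat w$ that are at least $t_i$. The non-increasing sequence $(c_i)$ determines the positive entries of $\hat w$ up to order. Round each $c_i$ down to a member of
$$J=\{0\}\cup\{\lceil(1+\varepsilon^2)^j\rceil:j\ge0\}.$$
This loses a factor of at most $1+\varepsilon^2$. Treat the negative entries in the same way.

The new counts describe a vector $y$ which, suitably ordered, arises from $\hat w$ by moving entries towards zero. The squared norm is a linear combination of the counts with positive coefficients, so
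$$\|\hat w-y\|^2\le\|\hat w\|^2-\|y\|^2\le\varepsilon^2.$$
By (1), $\|w-y\|\le2.5\varepsilon$, and normalizing $y$ at most doubles this distance. The set $J$ has $O(\ell/\varepsilon^2)$ members up to $n$. There are therefore only $2^{O(B+\ell/\varepsilon^2)}$ pairs of non-increasing sequences to enumerate. $\bullet$

**Theorem 3.3** *Let $0<\nu<\mu\le1$ and $\gamma=\mu-\nu$. Given an oracle for rounding to a symmetric class $W$ with accuracy $\gamma/13$, there is a $(\mu,\nu)$-successful algorithm for $W$ with running time*

1. *$(m+n+1/\gamma)^{O(\gamma^{-2})}$ if $W$ consists of vectors;*
2. *$(m+n+1/\gamma)^{O(\gamma^{-8}\log(2/\gamma))}$ if $W$ consists of matrices.*

*The implied constants are absolute.*

**Proof:** Put $\varepsilon=\gamma/65$, and let $X$ list the sample points. For each $y$ from Lemma 3.2, repeat the following $\lceil2/\pi\rceil$ times: round $y$ (for matrices, $\mathrm{diag}(y)$) to some $a\in W$, and apply Theorem 3.1 to $a$. All the resulting candidates lie in $W$. Return one that maximizes $\mathrm{profit}(\cdot|S,\nu)$.

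Let $w^*$ attain $\mathrm{opt}_\mu(S)$. Apply Lemma 3.2 to $w^*$, or to its vector of singular values. Some listed point is within $5\varepsilon$ of the orbit of $w^*$, and the oracle moves it by at most $10\varepsilon$. The orbit of $a$ then contains a point $w$ within $15\varepsilon$ of $w^*$. So, with probability at least $1-e^{-3/2}>3/4$, some candidate $w'$ has $|w'-w^*|_X\le65\varepsilon=\gamma$. It has margin at least $\nu$ wherever $w^*$ has margin at least $\mu$. $\bullet$

**Corollary 3.4** *A family of symmetric classes has polynomial-time $(\mu,\nu)$-successful algorithms for all $0<\nu<\mu\le1$ if and only if it has such algorithms for one-point samples.*

**Corollary 3.5** *For every fixed $\mu>0$, all the classes listed in Section 2 have polynomial-time $\mu$-margin successful algorithms, with their parameters given as part of the input. For the classes of vectors the exponent is $O(1/\mu^2)$.*

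Two extensions are immediate. If half-spaces have a threshold $t$, with margin $\eta(\langle w,x\rangle-t)/\|x\|$, one scans for the best threshold of each candidate. Rectangular matrices of rank at most $r$ are handled by padding with zeros, because deleting the padding and renormalizing neither raises the rank nor lowers a positive margin.

It remains to describe the sampling procedures.

### 3.1 A perceptron with random tests

Suppose that for every $v$ in the unit ball we can efficiently draw a random list $Y(v)$ of at most $3m$ points of the unit ball. Say that $v$ *passes for* $w$ if
$$\Pr\big[\,|w-v|_{Y(v)}\le\varepsilon\,\big]\ge3/4.$$
Our lists always contain $X$, so passing implies $|w-v|_X\le\varepsilon$.

**Lemma 3.6** *One can efficiently draw a point $v$ such that, for every $w$ in the unit ball, $v$ passes for $w$ with probability at least $\frac12(48m)^{-1/\varepsilon^2}$.*

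**Proof:** Start at $v=0$ and perform at most $\lfloor\varepsilon^{-2}\rfloor$ rounds. In each round, stop with probability $1/2$. Otherwise draw $Y(v)$, let $y$ be a random member of it with a random sign, and replace $v$ by the projection of $v+\varepsilon y$ onto the unit ball.

If $v$ does not pass, then with probability at least $\frac12\cdot\frac14\cdot\frac1{6m}$ we continue and get $\langle y,w-v\rangle>\varepsilon$. In that event $\|w-v\|^2$ drops by more than $\varepsilon^2$. After $\lfloor\varepsilon^{-2}\rfloor$ such rounds we have $\|w-v\|\le\varepsilon$, and $v$ passes. Once a passing point is reached, we stop there with probability at least $1/2$. $\bullet$

### 3.2 Sampling from the orbit of a vector

Put $\sigma=\varepsilon/\sqrt\ell$. Entries of absolute value at most $\sigma$ are *light*, and the others are *heavy*. Light entries are handled by pipage rounding [1], analyzed with a concave estimator as in [9].

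**Lemma 3.7** *Let $b\in[-\sigma,\sigma]^d$, let $z$ lie in the convex hull of the orbit of $b$, and let $X$ list $m$ points of the unit ball of $\Re^d$. One can efficiently draw a rearrangement $z'$ of $b$ such that $|z'-z|_X\le4\varepsilon$ with probability at least $3/4$.*

**Proof:** The hull is a permutohedron, whose edges are parallel to vectors $e_i-e_j$. If the current point is not a vertex, it can therefore be moved both ways along some $e_i-e_j$. Try all pairs, computing the maximal segment in each direction by sorting. Move to one of the two ends of a suitable segment, with probabilities that preserve the mean. The dimension of the minimal face drops, so we reach a vertex $z'$ in fewer than $d$ steps.

Let $x\ge0$ and $\theta\in\Re$. Let $f_j$ be the affine function that agrees with $t\mapsto e^{\theta x_jt}$ at $t=\pm\sigma$. By convexity and Hoeffding's lemma,
$$e^{\theta x_jt}\le f_j(t)\le e^{\theta x_jt+\theta^2x_j^2\sigma^2/2}\qquad(|t|\le\sigma).$$
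The slopes of the $f_j$ have a common sign, so $\prod_jf_j(z_j)$ is concave along each $e_i-e_j$. Its expectation never increases, and hence
$$\mathbb E\,e^{\theta\langle x,z'-z\rangle}\le e^{\theta^2\sigma^2\|x\|^2/2}.$$
For general $x$ in the unit ball, split $x$ into its positive and negative parts. Cauchy–Schwarz then gives the bound $e^{\theta^2\sigma^2}$. Thus $|\langle x,z'-z\rangle|>4\varepsilon$ has probability at most $2e^{-4\varepsilon^2/\sigma^2}=2e^{-4\ell}$. Take a union bound over $X$. $\bullet$

Given $v$, divide the coordinates into at most $B$ *blocks*, according to the cell containing $v_j$. Let $\Gamma_v$ be the group of permutations that preserve each block. It fixes $\hat v$, so (1) gives $\|gv-v\|\le3\varepsilon$ for $g\in\Gamma_v$. Define
$$Y(v)=(x_i,\ g^{-1}x_i)_{i\le m},\qquad g\text{ uniform in }\Gamma_v.$$

Divide the heavy entries of $a$ into *levels*, by sign and by the integer $j\ge0$ for which the absolute value lies in $(\sigma(1+\varepsilon)^j,\sigma(1+\varepsilon)^{j+1}]$. A *table* specifies how many entries of each level go to each block. The procedure is as follows.

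1. Draw $v$ by Lemma 3.6, and draw a table uniformly. If the table overfills a block, return $a$.
2. Choose disjoint sets of positions for the levels, uniformly among the choices consistent with the table. Write the heavy entries of each level into its positions, in any order.
3. Let $K$ be the convex hull of the rearrangements of $a$ that extend this placement. By linear programming, find $z\in K$ minimizing $|z-v|_X$ to within $\varepsilon$.
4. Round the remaining coordinates of $z$ by Lemma 3.7.

**Claim 3.8** *The number of tables is $N^{O(\varepsilon^{-2})}$.*

**Proof:** A level with $s$ entries can be distributed in at most
$$\binom{B+s}{s}=\sum_i\binom Bi\binom si\le\sum_i\frac{(Bs)^i}{(i!)^2}\le e^{2\sqrt{Bs}}$$
ways. Let level $c$ have $s_c$ entries and index $j_c$. Since $\|a\|\le1$, we have $\sum_cs_c(1+\varepsilon)^{2j_c}\le\sigma^{-2}$. Also $\sum_c(1+\varepsilon)^{-2j_c}\le2/\varepsilon$. By Cauchy–Schwarz, $\sum_c\sqrt{s_c}\le\sqrt{2\ell/\varepsilon^3}$. The logarithm of the number of tables is thus at most $2\sqrt{2B\ell/\varepsilon^3}=O(\ell/\varepsilon^2)$. $\bullet$

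**Proof of Theorem 3.1 for vectors:** With probability $N^{-O(\varepsilon^{-2})}$, the point $v$ passes for $w$ and the table drawn is that of $w$. Condition on such an outcome.

The positions chosen in step 2 have the same distribution as the positions of the levels in $gw$, for $g$ uniform in $\Gamma_v$. Couple the two so that they coincide. Since $v$ passes, with probability at least $3/4$ we have $|gw-gv|_X\le\varepsilon$, and hence $|gw-v|_X\le4\varepsilon$.

Reordering the entries within each level moves $gw$ by at most $\varepsilon\|w\|\le\varepsilon$, and one such reordering lies in $K$. So step 3 finds $z$ with $|z-v|_X\le6\varepsilon$. With probability at least $3/4$, step 4 adds at most $4\varepsilon$. Together with $|v-w|_X\le\varepsilon$, this gives $|w'-w|_X\le11\varepsilon$. $\bullet$

### 3.3 Sampling from the orbit of a matrix

Write $T\preceq T'$ if, for every $j$, the sum of the $j$ largest singular values of $T$ is at most that of $T'$. We pad with zeros when needed, and identify a vector with the corresponding diagonal matrix. These sums are the Ky Fan norms. Hence $\{T:T\preceq T'\}$ is convex, and is closed under multiplication on either side by matrices of operator norm at most 1. The relation is preserved by direct sums, and it implies $\|T\|\le\|T'\|$.

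We use two known results.

**Theorem 3.9 [Horn; constructive form in [4]]** *Let $u,\beta\in\Re^d$ be non-increasing, with $\sum_{i\le j}u_i\le\sum_{i\le j}\beta_i$ for all $j$ and equality for $j=d$. Then one can efficiently construct a real symmetric matrix with diagonal $u$ and eigenvalues $\beta$.*

**Theorem 3.10 [[12], Theorem 5.17]** *Let $f$ be a function on a product of groups $SO(d_j)$, all with $d_j\ge p$, that is $c$-Lipschitz for the $\ell_2$-sum of the Frobenius metrics. Under Haar measure,*
$$\Pr[\,|f-\mathbb Ef|\ge t\,]\le2\exp\big(-(p-2)t^2/(24c^2)\big).$$

Put $p=\lceil2\sqrt\ell\,\rceil+2$, so that $p(p-2)\ge4\ell$. The next lemma tolerates singular values of order $\ell^{-1/4}$, whereas Lemma 3.7 needs entries of order $\ell^{-1/2}$. This gain is what keeps the matrix algorithm polynomial.

**Lemma 3.11** *Let $\varepsilon/\sqrt p\ge\beta_1\ge\dots\ge\beta_d\ge0$, let $T\preceq\beta$ be a $d\times d$ matrix, and let $X$ list $m$ points of the unit ball of $\Re^{d\times d}$. One can efficiently draw $T'$ with singular values $\beta$ such that $|T'-T|_X\le12\varepsilon$ with probability at least $3/4$.*

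**Proof:** If $d<p$, then $\|T\|\le\|\beta\|\le\varepsilon$, and $T'=\mathrm{diag}(\beta)$ will do. Otherwise use an SVD to assume that $T=\mathrm{diag}(s)$ with $s_1\ge\dots\ge s_d\ge0$. Cut the indices into consecutive groups with sizes in $[p,2p)$, and obtain $\bar s$ by averaging $s$ over each group. The ranges of $s$ on the groups add up to at most $s_1$, so
$$\|s-\bar s\|^2\le2ps_1^2\le2\varepsilon^2.$$

We have $\bar s\preceq\beta$. Let $u_i=\max(\bar s_i,t)$, with $t\ge0$ chosen so that $\sum u_i=\sum\beta_i$. On the raised final segment, the partial sums of $u$ are linear in the index, while those of $\beta$ are concave. The required inequality holds at both ends of that segment, so $u$ satisfies the hypothesis of Theorem 3.9. Let $M$ be the matrix it provides.

On a group $b$, the vectors $u$ and $\bar s$ have constant values $u_b\ge\bar s_b$. Let $O_b$ rotate disjoint pairs of coordinates of $b$ by a common angle, leaving at most one coordinate fixed. Choose the angle so that $u_b\,\mathrm{tr}\,O_b=|b|\,\bar s_b$. The matrix $A=(\bigoplus_bO_b)M$ has singular values $\beta$. Since $M$ is symmetric and the symmetric part of $O_b$ is diagonal, the diagonal block $A_{bb}$ has trace $|b|\,\bar s_b$.

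Return $T'=gAg^\top$, where $g=\bigoplus_bg_b$ and the $g_b\in SO(|b|)$ are independent and Haar distributed. Averaging kills the off-diagonal blocks and makes the diagonal blocks scalar, so $\mathbb ET'=\mathrm{diag}(\bar s)$. The function $g\mapsto\langle x_i,gAg^\top\rangle$ is $2\beta_1$-Lipschitz. By Theorem 3.10, it deviates from its mean by $10\varepsilon$ with probability at most $2e^{-100p(p-2)/96}\le2e^{-4\ell}$. Take a union bound over $X$. $\bullet$

Now set
$$\kappa=\lceil\varepsilon^{-2}\rceil,\qquad h=p\kappa,\qquad q=h\kappa.$$
Let $D$ be the integer with $q\kappa\le D<q\kappa+q$ and $D\equiv n\pmod q$. We first assume $n>D$.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the singular values of $a$. Put $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_h)$ and $\beta=(\lambda_{h+1},\dots,\lambda_n)$, so that $\beta_1\le h^{-1/2}\le\varepsilon/\sqrt p$. A *frame* is an $n\times h$ matrix with orthonormal columns. For frames $U,V$, define the convex set
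$$K(U,V)=\{U\Lambda V^\top+T:\ U^\top T=0,\ TV=0,\ T\preceq\beta\}.$$
Lemma 3.11, applied on the orthogonal complements of the frames, rounds any point of $K(U,V)$ to the orbit of $a$. Our task is to find suitable frames, and approximate ones suffice.

**Claim 3.12**

1. *If $\|U-U'\|_{\rm op}\le\varepsilon$ and $\|V-V'\|_{\rm op}\le\varepsilon$, then every point of $K(U,V)$ is within $4\varepsilon$ of $K(U',V')$.*
2. *A Haar-random frame in a $d$-dimensional subspace is within operator distance $\varepsilon$ of any fixed frame in that subspace with probability at least $(\varepsilon/3)^{dh}$.*

**Proof:** For part 1, use the point $U'\Lambda V'^\top+(I-U'U'^\top)T(I-V'V'^\top)$. The first summand has moved by at most $2\varepsilon$. So has the second, because $U'^\top T=(U'-U)^\top T$ and $TV'=T(V'-V)$.

For part 2, the frames lie in the unit ball of a normed space of dimension $dh$. They are therefore covered by at most $(3/\varepsilon)^{dh}$ balls of radius $\varepsilon$ centered at frames. All such balls have the same Haar measure. $\bullet$

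**The tests.** Given $v$, use a fixed choice of SVD to change bases on both sides so that $v=\mathrm{diag}(s)$ with $s_1\ge\dots\ge s_n\ge0$. All matrices below are written in these bases.

Let $L$ be the span of the first $D$ coordinate vectors, and let $P$ be the projection onto $L$. Cut the other indices into consecutive groups of size $q$. Let $\Pi z$ be the diagonal matrix that vanishes on $L$ and equals, on each group, the average of the diagonal entries of $z$ in that group.

The map $\Pi$ is an orthogonal projection. It averages the conjugates of $(I-P)z(I-P)$ by the signed permutations that preserve the groups. Consequently
$$\Pi z\preceq z,\qquad\|\Pi z\|_{\rm op}\le\frac{\|\Pi z\|}{\sqrt q},\qquad\|\Pi z\|\le\sqrt{\frac{\mathrm{rank}\,z}{q}}\;\|z\|.\tag{2}$$
The last bound follows from $\|\Pi z\|^2=\langle\Pi z,z\rangle\le\|\Pi z\|_{\rm op}\sqrt{\mathrm{rank}\,z}\,\|z\|$.

Let $R_1,R_2$ be independent Haar rotations of $L^\perp$, extended by the identity on $L$. Define
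$$\Phi z=PzP+\Pi z,\qquad\Psi z=R_1(z-PzP)R_2^\top,\qquad Y(v)=(x_i,\ \Phi x_i,\ \Psi^*x_i)_{i\le m},$$
where $\Psi^*$ is the adjoint of $\Psi$. Since $\Phi$ is an orthogonal projection and $\Psi$ is a contraction, all these tests lie in the unit ball. As $s_{D+1}\le D^{-1/2}$, the averaging estimate from Lemma 3.11 gives
$$\|v-\Phi v\|\le\sqrt{q/D}\le\varepsilon.\tag{3}$$

Write the target as $w=U\Lambda V^\top+T\in K(U,V)$, using its SVD. The key step is that the parts of $U$ and $V$ outside $L$ can be rotated at random.

**Lemma 3.13** *If $v$ passes for $w$, then with probability at least $1/2$ the set $K(R_1U,R_2V)$ contains a point $z$ with $|z-v|_X\le29\varepsilon$.*

**Proof:** Choose a $2h$-dimensional subspace $Z\subseteq L^\perp$ such that $F=L\oplus Z$ contains the columns of $U$ and $V$. This is possible because $n-D\ge q\ge2h$. Write $P_H$ for the projection onto a subspace $H$. Put $Q=I-P_F$ and $Q_j=R_jQR_j^\top$, and define
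$$y=\Pi(QwQ)=\Pi(QTQ),\qquad z=R_1P_FwP_FR_2^\top+Q_1yQ_2.$$

*Membership.* We have
$$R_1^\top zR_2=U\Lambda V^\top+\big(P_FTP_F+QR_1^\top yR_2Q\big).$$
The bracket is annihilated by $U^\top$ on the left and by $V$ on the right. It is block diagonal for $F\oplus F^\perp$, and by (2) its second block is $\preceq QTQ$. So the bracket is $\preceq P_FTP_F+QTQ$. This last matrix is the average of $T$ and its conjugate by the reflection $P_F-Q$, and is therefore $\preceq\beta$. Hence $z\in K(R_1U,R_2V)$.

*Accuracy.* Since $R_1$ and $R_2$ fix $L$,
$$z-v=\Psi(P_FwP_F)+(Q_1yQ_2-y)+(y-\Pi w)+(\Phi w-v).\tag{4}$$
Put $\Delta=w-v$. Passing gives $|\Phi\Delta|_X\le\varepsilon$, and also $|\Psi\Delta|_X\le\varepsilon$ with probability at least $3/4$. We bound the terms of (4) from right to left.

By (3), $|\Phi w-v|_X\le2\varepsilon$.

Next, $\Pi w-y$ is the image under $\Pi$ of $(I-P)w(I-P)-QwQ$. This matrix equals $P_Zw(I-P)+QwP_Z$, so its rank is at most $4h$. Its norm is at most 1, since it arises from $w$ by deleting blocks. By (2), $\|y-\Pi w\|\le\sqrt{4h/q}\le2\varepsilon$.

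Since $Py=yP=0$, we have $y-Q_1yQ_2=P_{R_1Z}\,y+Q_1yP_{R_2Z}$. Each summand has rank at most $2h$ and, by (2), operator norm at most $q^{-1/2}$. Thus $\|Q_1yQ_2-y\|\le2\sqrt{2h/q}\le3\varepsilon$.

Finally, $P_FwP_F=\Delta+v-(T-P_FTP_F)$, and so
$$\Psi(P_FwP_F)=\Psi\Delta+R_1GR_2^\top,\qquad G=(v-PvP)-(T-P_FTP_F).$$
Here $PGP=0$ and $\|G\|_{\rm op}\le D^{-1/2}+2h^{-1/2}\le3\varepsilon/\sqrt p$. Since $\mathbb ER_j=P$, the function $\langle x_i,R_1GR_2^\top\rangle$ has mean zero. Its squared Lipschitz constant on $SO(n-D)^2$ is at most $18\varepsilon^2/p$. By Theorem 3.10, its absolute value exceeds $21\varepsilon$ with probability at most $2e^{-441p(p-2)/432}\le2e^{-4\ell}$.

With probability at least $3/4-1/4$, the four terms of (4) therefore contribute at most $(22+3+2+2)\varepsilon$. $\bullet$

The procedure for matrices is as follows.

1. Draw $v$ by Lemma 3.6.
2. Draw independent uniform $2h$-dimensional subspaces $Z_1,Z_2\subseteq L^\perp$. Draw Haar frames $U'$ in $L\oplus Z_1$ and $V'$ in $L\oplus Z_2$.
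3. Find $z'\in K(U',V')$ minimizing $|z'-v|_X$ to within $\varepsilon$. This is a convex program, for which the SVD gives a separation oracle.
4. Round $z'$ by Lemma 3.11.

**Proof of Theorem 3.1 for matrices:** Condition on a point $v$ that passes for $w$. With $Z$ as in Lemma 3.13, couple step 2 with $R_1,R_2$ so that $Z_j=R_jZ$. With probability at least $1/2$, the conclusion of that lemma holds.

Given $R_1$ and $R_2$, Claim 3.12 shows that $U'$ and $V'$ are within operator distance $\varepsilon$ of $R_1U$ and $R_2V$ with probability at least
$$(\varepsilon/3)^{2h(D+2h)}=N^{-O(\varepsilon^{-8}\log(1/\varepsilon))},$$
because $h(D+2h)=O(p^2\kappa^4)=O(\ell\varepsilon^{-8})$. In that event $K(U',V')$ contains a point within $33\varepsilon$ of $v$ in $|\cdot|_X$, and step 3 achieves $34\varepsilon$. With probability at least $3/4$, step 4 adds at most $12\varepsilon$. Hence $|w'-w|_X\le47\varepsilon$.

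If $n\le D$, replace $h$ by $\min(h,n)$, take $Y(v)=X$, and draw $U',V'$ as Haar frames in $\Re^n$. The same argument applies, with $w\in K(U,V)$ in place of the point supplied by Lemma 3.13. $\bullet$

## 4 Hardness Results

We now show that the exponent for vectors has the right order, and that symmetry cannot be dropped. The reductions start from two known facts. Randomized ETH is the hypothesis that 3-SAT has no randomized algorithm subexponential in the number of variables.

**Theorem 4.1 [Chen, Huang, Kanj and Xia, [5]]** *Under randomized ETH, for no computable $f$ can one decide in randomized time $f(k)\,d^{o(k)}$ whether a graph on $d$ vertices has an independent set of size $k$.*

(The reduction in [5] is deterministic, so it also applies to randomized algorithms.)

**Theorem 4.2 [see Spielman, [15]]** *There are an integer $c$, a rational $\delta\in(0,1)$, and codes $C:\{0,1\}^s\to\{\pm1\}^{cs}$ that can be encoded, and decoded from any $\delta$ fraction of errors, in polynomial time.*

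The first lower bound adapts the clique reduction of [7]. With constrained weights it holds already for separable samples.

**Theorem 4.3** *Under randomized ETH, no algorithm that receives $\mu$, $k$ and $S$, and runs in time $f(\mu)(m+n)^{o(1/\mu^2)}$ with $f$ computable, is $\mu$-margin successful for $\mathrm{Vote}_k$. This holds even if success is required only when $\mathrm{opt}_\mu(S)=1$.*

**Proof:** Given a graph on the vertices $1,\dots,d$, use the coordinates $0,\dots,d$ and the class $\mathrm{Vote}_{k+1}$. The examples, all positive, are $e_0$ and the vectors $3e_0-2e_u-2e_v$ for the edges $uv$.

A member of the class classifies all of them correctly exactly when its support consists of $0$ and an independent set of size $k$. In that case all its margins are at least $\mu=1/\sqrt{17(k+1)}$. Checking the output of the algorithm therefore decides whether such a set exists, contrary to Theorem 4.1. $\bullet$

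The second lower bound uses a class built for the purpose.

**Theorem 4.4** *There are a constant $\mu>0$ and classes $W_n\subseteq\Re^n$ whose nearest members can be found in polynomial time, but which have no polynomial-time $\mu$-margin successful algorithm unless NP = RP. This holds even for samples of size two.*

**Proof:** Take the codes of Theorem 4.2. Put $d=cs$ and $\bar C=C/\sqrt d$, and fix a rational $0<\rho\le\sqrt{\delta/12}$. The class $W_n$ contains all unit vectors whose first coordinate satisfies $|w_0|\ge\rho$. For $n=2d+2$, it also contains the *special* vectors
$$w_{\varphi,\alpha}=\tfrac1{\sqrt3}\big(0,\ 1,\ \bar C(\varphi),\ \bar C(\alpha)\big),$$
where $\varphi\in\{0,1\}^s$ describes a Boolean formula and $\alpha\in\{0,1\}^s$ satisfies it.

For a unit vector $x$, a nearest non-special member is found directly, and it is within $2\rho$ of $x$. Suppose that a special vector is nearer. Each code coordinate in which $x$ has the wrong sign contributes at least $1/(3d)$ to the squared distance. There are thus at most $12\rho^2d\le\delta d$ such coordinates, and decoding the signs of $x$ recovers $\varphi$ and $\alpha$. So a nearest member can be found in polynomial time.

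Given a formula $\varphi$, padded so that $d$ is a square, put
$$y=\tfrac12\big(0,\ -(1-\delta),\ \bar C(\varphi),\ 0\big).$$
Then $\|y\|\le1$. Distinct codewords differ in more than $\delta d$ places. Hence $\langle y,w_{\varphi',\alpha}\rangle$ equals $\delta/(2\sqrt3)$ if $\varphi'=\varphi$, and is negative otherwise.

Take the two positive examples $\rho y+e_0$ and $\rho y-e_0$. If $\varphi$ is satisfiable, some special vector has margin at least $\mu=\rho\delta/4$ on both. Conversely, a member $w$ that classifies both correctly satisfies
$$|w_0|<\rho\langle y,w\rangle\le\rho.$$
It is therefore special, its formula is $\varphi$, and its last block decodes to a satisfying assignment. A polynomial-time $\mu$-margin successful algorithm would thus put SAT in RP. $\bullet$
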